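# Directional Transfer from Corrupted Training Data: A Cube-Root Law for the Effective Alignment Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective alignment dimensions $d_\parallel$ and $d_2$ certify that a residual-expansion direction transfers from training data to test data with the same distribution. We ask how much of the training data can be corrupted before no method can reliably find a descent direction. With $\theta=d_\parallel/(1+d_\parallel)$, the worst-case tolerable fraction at width $N$ is exactly $\theta/(N+1)$ up to an explicit saturation width. Beyond that width it is $(\theta d_2)^{1/3}$, with leading constant one as $d_2/\theta^2\to0$. Optimal robust mean estimation certifies descent only up to order $\sqrt{d_2}$. Between the two thresholds, descent is possible although every method must sometimes return a direction nearly orthogonal to the gradient, and we determine the best cosine up to constants. One convex program attains both the tolerance and the cosine up to constants, with exponentially small failure probability and only second moments assumed. For a prescribed covariance spectrum, the tolerance is governed by the Hirsch index of that spectrum.

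## 1 Introduction

Function-preserving model growth inserts a residual module with zero output and moves it in a direction chosen from training gradients. The step helps when this direction has positive inner product with the gradient on unseen data.

Cheng et al. (2026) made this event part of a theory of residual expansion. Zhang et al. (2026) then bounded its failure probability using two scale-free quantities. The first, $d_\parallel$, compares the mean activation gradient with the noise along it. The second, $d_2$, compares it with the total covariance energy. Their minimum is the effective alignment dimension $d_{\rm align}$.

Both analyses take the training and test distributions to be equal. Mislabeled examples, poisoning and changes of data mixture violate this assumption, and one bad gradient can reverse the training average. We ask how much corruption the two dimensions allow when the average may be replaced by any rule.

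The standard remedy is to estimate the mean gradient robustly. For small $d_2$, this certifies descent up to a corrupted fraction of order $\sqrt{d_2}$. Descent, however, requires only one correct sign, and the following count suggests that much more is possible. A corrupted fraction $\varepsilon$ can cause an undetectable error as large as the mean only in directions whose relative variance exceeds $1/\varepsilon$. There are at most $\varepsilon^2/d_2$ such eigendirections. Protecting each should cost a fraction $\varepsilon$ of the data, and the sign survives the loss of a fraction $\theta$. This gives the condition $\varepsilon^3\lesssim\theta d_2$. We prove that it is correct, including its constant.

**Contributions.** ❶ We determine the corruption tolerance exactly below the saturation width, and with the sharp leading constant above it. ❷ We give a polynomial-time rule with a finite-sample train–test guarantee, whose tolerance is optimal up to a universal constant for every covariance spectrum. ❸ We determine the best attainable angle to the gradient, which separates finding a descent direction from estimating the gradient.

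## 2 Related Work

Under a covariance assumption, the optimal corruption term in robust mean estimation is of order $\sqrt{\varepsilon\|\Sigma\|_{\rm op}}$, and it is attainable efficiently with sub-Gaussian confidence (Lugosi and Mendelson 2021; Diakonikolas, Kane, and Pensia 2020; Depersin and Lecué 2022). Recent Byzantine-robust optimization builds on Euclidean error bounds of this kind (Zhu et al. 2022; Gaucher, Dieuleveut, and Hendrikx 2026). Positive inner product with the gradient is used as a robustness criterion by Blanchard et al. (2017), who assume small total variance, and by Xie, Koyejo, and Gupta (2019), who attack particular rules. Lugosi and Mendelson (2020) obtain direction-dependent accuracy for clean data under a higher-moment condition.

The fraction $1/(N+1)$ is classical in halfspace depth (Donoho and Gasko 1992) and vector consensus (Mendes and Herlihy 2013; Vaidya and Garg 2013). Our small-width case adapts that simplex argument. Reweighting to reduce leverage appears in Dunagan and Vempala (2004) and Cohen et al. (2015), and the associated convex log-determinant objective in Barthe (1998) and Hardt and Moitra (2013). Reducing all leverage scores to a given level sacrifices data in proportion to $N$. We use only the leading $m$ eigenvalues and sacrifice data in proportion to $m$. The closest work is Zhang et al. (2026), whose setting and two dimensions we adopt. To our knowledge, the corruption threshold for descent in terms of these quantities has not been studied.

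## 3 Assumptions and Notation

Fix a reference model and an insertion point of width $N$. Let $q\in\mathbb R^N$ be the gradient of one example's loss with respect to the representation there, and let $g_K$ be its average over $K$ test examples. A zero-initialized output bias can shift the representation by $-\eta u$. At $\eta=0$, the test loss then has derivative $-u^\top g_K$.

Throughout, $c,C>0$ are universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

### 3.1 Basic Assumptions

**Assumption 1 (Second moments).** The law $P$ of $q$ has mean $\bar\mu\ne0$ and finite covariance $\Sigma$. The clean training gradients $q_1,\dots,q_M$ and the test gradients are independent draws from $P$.

**Assumption 2 (Corruption).** An adversary who knows $P$ and the clean training sample replaces at most $\varepsilon M$ of its vectors, producing $x_1,\dots,x_M$. A possibly randomized *rule* maps these vectors to a direction $\hat u$. Neither uses the test sample.

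By coupling, this model also covers a training distribution at a fixed total-variation distance less than $\varepsilon$ from $P$, with probability tending to one. Our impossibility results use only such shifts.

### 3.2 Key Robustness Quantities

Following Zhang et al. (2026), set
$$d_\parallel=\frac{\|\bar\mu\|^4}{\bar\mu^\top\Sigma\bar\mu},\qquad d_2=\frac{\|\bar\mu\|^4}{\operatorname{tr}(\Sigma^2)}.$$
Every law has $d_2\le d_\parallel^2$. For $a>0$ and $0<b\le a^2$, let $\mathcal P_N(a,b)$ be the class of laws on $\mathbb R^N$ with $d_\parallel\ge a$ and $d_2\ge b$. Define
$$\theta=\frac a{1+a},\qquad F=\Big(1+\frac2a+\frac1b\Big)^{1/2},\qquad h=(\theta F)^{2/3}.$$
We call $h$ the **saturation width**. It satisfies
$$h^3=1+\theta^2(1/b-1/a^2)\ge1. \tag{1}$$
For every law in the class, the second-moment matrix $A=\Sigma+\bar\mu\bar\mu^\top$ obeys
$$\bar\mu^\top A\bar\mu\le\|\bar\mu\|^4/\theta,\qquad \|A\|_F\le F\|\bar\mu\|^2. \tag{2}$$
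The first inequality uses only $d_\parallel\ge a$.

Write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $A/\|\bar\mu\|^2$. Put $\lambda_{N+1}=0$ and $T_m=\sum_{j\ge m}\lambda_j$.

A level $\varepsilon$ is *tolerable* for a class if some sequence of rules has $\Pr(\hat u^\top\bar\mu\le0)\to0$ as $M\to\infty$, uniformly over the class and over adversaries. The **corruption tolerance** $\varepsilon^*$ is the supremum of the tolerable levels.

The **optimal cosine** $\Gamma^*(\varepsilon)$ is the supremum of those $\gamma$ for which some sequence of rules has $\Pr(\cos(\hat u,\bar\mu)<\gamma)\to0$ in the same uniform sense. We set $\cos(0,\bar\mu)=0$. Unless stated otherwise, the class is $\mathcal P_N(a,b)$.

## 4 Main Results

### 4.1 Main Theorems

The first result places no restriction on computation.

**Theorem 1 (Corruption tolerance).** *For every $N\ge1$ and $0<b\le a^2$,*
$$\min\{N,\lfloor h\rfloor\}+1\ \le\ \frac\theta{\varepsilon^*}\ \le\ \min\{N+1,\ h+6\}.$$
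*Hence $\varepsilon^*=\theta/(N+1)$ for $N\le h$. Uniformly over $N\ge h$, as $h\to\infty$,*
$$\boxed{\ \varepsilon^*=\big(1+O(1/h)\big)\Big(\frac{ab}{1+a}\Big)^{1/3}.\ }$$
*Moreover, if $n=\min\{N,\lfloor h\rfloor\}$ and $\varepsilon>\theta/(n+1)$, every rule has worst-case failure probability at least $1/(n+1)-o(1)$.*

The minimum $d_{\rm align}$ therefore does not determine robustness. Fix a small value $d_{\rm align}=b$ and a large width. As $a$ increases from $\sqrt b$ to $1$, the tolerance increases from order $b^{1/2}$ to order $b^{1/3}$.

We next describe an efficient rule, which we call **volume reweighting**. Append a zero coordinate to every vector. Given $m\in\{1,\dots,N+1\}$ and a ridge $\rho>0$, define for $t\in[0,\infty)^M$
$$S(t)=\rho I+\frac1M\sum_i e^{-t_i}x_ix_i^\top,\qquad \Phi(t)=\sum_{j=1}^m\log\lambda_j(S(t))+\frac1{16\varepsilon M}\sum_i t_i .$$
Here $\lambda_j(S)$ is the $j$-th largest eigenvalue of $S$. Find $t$ with $\Phi(t)\le\min\Phi+1/4$, set $w_i=e^{-t_i}$, and return
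$$\hat u=\frac1M\sum_i w_ix_i .$$
The objective is convex, and the running time is polynomial in $M$, $N$ and $\log(2+\max_i\|x_i\|^2/\rho)$; see Appendix B.

**Theorem 2 (Finite-sample transfer).** *There is a universal $c_0\in(0,1/2]$ with the following property. Suppose Assumptions 1 and 2 hold, $d_\parallel\ge a$, and*
$$m\varepsilon\le c_0\theta,\qquad \varepsilon\lambda_m\le c_0,\qquad T_m\le c_0M. \tag{3}$$
*With probability at least $1-Ce^{-c\varepsilon M}$, simultaneously for all corruptions and all $\rho\in(0,\|\bar\mu\|^2]$, volume reweighting satisfies*
$$\hat u^\top\bar\mu\ge\tfrac18\|\bar\mu\|^2,\qquad \|\hat u-\bar\mu\|^2\le Cm\Big(\varepsilon\lambda_1+\frac{T_1}M\Big)\|\bar\mu\|^2. \tag{4}$$
*For $P\in\mathcal P_N(a,b)$, condition (3) holds whenever*
$$\varepsilon\le\frac{c_0\theta}{2\min\{N,h\}},\qquad m=\min\Big\{N+1,\Big\lceil\Big(\frac{\varepsilon F}{c_0}\Big)^2\Big\rceil\Big\},\qquad M\ge \frac{T_1}{c_0}, \tag{5}$$
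*and in that case*
$$\Pr(\hat u^\top g_K\le0)\le Ce^{-c\varepsilon M}+\frac CK\Big(1+\frac2a+\frac1b\Big).$$

By Theorem 1, the range of $\varepsilon$ in (5) is optimal up to a constant. Since $T_1\le F\sqrt N$, the sample-size condition grows at most as $\sqrt N$ at fixed $(a,b)$. We do not claim that this condition is optimal.

Choosing $\rho$ requires a lower bound on $\|\bar\mu\|$, which enters the running time only logarithmically. Without such a bound, a cluster point of the weights as $\rho\downarrow0$ still satisfies (4). We use this version when bounding $\varepsilon^*$ and $\Gamma^*$.

The sign of the inner product does not determine the size of the improvement. If the population loss is $\beta$-smooth in the shift, a direction with cosine $\gamma>0$ permits a decrease of $\gamma^2\|\bar\mu\|^2/(2\beta)$. The third result identifies the best $\gamma$.

**Theorem 3 (Optimal cosine).** *Let $N\ge2$, let $\varepsilon>0$ satisfy the first condition in (5), and put $\xi=\varepsilon F$. Then*
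$$\Gamma^*(\varepsilon)\asymp\big(1+\xi\min\{N,\xi^2\}\big)^{-1/2},$$
*and volume reweighting attains this order.*

For $b\le1$ we have $\xi\asymp\varepsilon/\sqrt b$. Once $\varepsilon\gg\sqrt b$, no rule guarantees a constant cosine. Consequently no estimator guarantees $\|\hat u-\bar\mu\|\le\kappa\|\bar\mu\|$ for a fixed $\kappa<1$. At large width the optimal cosine decays as $(\sqrt b/\varepsilon)^{3/2}$, while descent remains possible up to $(\theta b)^{1/3}$.

### 4.2 The Role of Width

The clean-data certificate depends on width only through $d_\parallel$ and $d_2$. Under corruption, width also has a direct cost. At fixed $(a,b)$, the tolerance falls as $1/(N+1)$ until $N$ reaches $h$, and then levels off. If widening sends both dimensions to infinity, then $\theta,h\to1$ and the tolerance is at least $1/7-o(1)$.

A known spectrum gives a finer answer. Fix $\sigma_1\ge\dots\ge\sigma_{N-1}\ge0$. Consider the laws with $d_\parallel\ge a$ for which the compression of $\Sigma/\|\bar\mu\|^2$ to $\bar\mu^\perp$ has $j$-th eigenvalue at most $\sigma_j$ for every $j$. Let
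$$H=\max\big(\{0\}\cup\{j:\theta\sigma_j\ge j\}\big)$$
be the Hirsch index of the sequence $(\theta\sigma_j)$.

**Corollary 4 (Every spectrum).** *For this class,*
$$\frac{c_0}2\cdot\frac\theta{H+1}\le\varepsilon^*\le\frac\theta{H+1},$$
*and volume reweighting attains the lower bound.*

The leading $H$ eigenvalues can thus be made arbitrarily large without changing the order of the tolerance. A guarantee based on $\|\Sigma\|_{\rm op}$ becomes vacuous under the same change.

## 5 Numerical Illustration

We ran no new experiments. The table evaluates Theorem 1 at two pairs of estimates reported by Zhang et al. (2026), treated as population values, and at one hypothetical pair.

| Setting | $a$ | $b$ | $h$ | Range for $\varepsilon^*$ |
|---|---|---|---|---|
| LLaMA-style, $N=512$ | 11.736 | 3.944 | 1.07 | 13% to 47% |
| LLaMA-style, $N=3072$ | 11.740 | 9.525 | 1.03 | 13% to 47% |
| Hypothetical, $N=3072$ | 1 | $10^{-6}$ | 63.0 | 0.72% to 0.80% |

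The reported measurements lie in the regime of constant tolerance. The gain over estimation appears when $d_2\ll\theta^2$, that is, when the transverse noise dominates both the signal and the noise along it. In the last row, $\sqrt b$ is only 0.1%.

## 6 Conclusion

The two dimensions behind the clean-data alignment certificate, together with the width, also fix the worst-case robustness of directional transfer. The tolerance is $\theta/(N+1)$ at small width and follows a cube-root law after saturation. In the latter regime, descent survives corruption levels at which the gradient cannot be estimated, and a convex reweighting finds the direction.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Impossibility

**Lemma 5.** *Suppose $P_1,\dots,P_r$ are at total-variation distance less than $\varepsilon$ from one law $Q$. Suppose also that their normalized means $\bar\mu_j/\|\bar\mu_j\|$ average to a vector of norm $\gamma$. Then, for every rule, some $P_j$ and some adversary give*
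$$\Pr(\cos(\hat u,\bar\mu_j)\le\gamma)\ge1/r-o(1).$$

*Proof.* Couple each draw from $P_j$ maximally with a draw from $Q$. With probability $1-o(1)$, at most $\varepsilon M$ pairs differ, and the adversary presents the sample from $Q$. For every $u$, the average over $j$ of $\cos(u,\bar\mu_j)$ is at most $\gamma$. Under $Q^M$, the probabilities of the $r$ events therefore sum to at least one. ∎

For $1\le n\le N$, let $\omega_0,\dots,\omega_n$ be the unit vertices of a centered regular simplex in $\mathbb R^n\subseteq\mathbb R^N$. They satisfy $\sum_i\omega_i=0$ and $\sum_i\omega_i\omega_i^\top=\frac{n+1}nI_n$. Put
$$Q=(1-\theta)\delta_0+\frac\theta{n+1}\sum_{i=0}^n\delta_{\omega_i}.$$
Obtain $P_j$ by moving the atom at $\omega_j$ to $-\omega_j/n$. Its mean and second moment are
$$\bar\mu_j=-\frac\theta n\omega_j,\qquad A_j=\frac\theta nI_n-\frac{\theta(n-1)}{n^2}\omega_j\omega_j^\top .$$
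Thus $\Sigma_j/\|\bar\mu_j\|^2$ has eigenvalue $1/\theta-1=1/a$ along $\bar\mu_j$, eigenvalue $n/\theta$ in $n-1$ orthogonal directions, and is zero elsewhere. It follows that
$$d_\parallel=a,\qquad 1/d_2=1/a^2+(n-1)n^2/\theta^2 .$$
If $n\le h$, then $(n-1)n^2\le h^3-1$, so $P_j\in\mathcal P_N(a,b)$ by (1).

Each $P_j$ is at distance $\theta/(n+1)$ from $Q$, and the normalized means sum to zero. Lemma 5 with $n=\min\{N,\lfloor h\rfloor\}$ gives the left inequality of Theorem 1 and its last statement.

### A.2 A Rule Attaining the Threshold

Suppose $\theta/\varepsilon>\min\{N+1,h+6\}$. Choose $\varepsilon'>\varepsilon$ and $F'>F$ such that
$$\theta/\varepsilon'>\min\{N+1,\ (\theta F')^{2/3}+6\}. \tag{6}$$
We use two concave functions that vanish at zero:
$$\phi_1(t)=2t-t^2,\qquad \phi_2(t)=(6t-t^2)/5 .$$
Their maxima are $\kappa_1=1$ and $\kappa_2=9/5$.

Call $v\in\mathbb R^N$ *plausible* if there is an index set $I$ with $|I|\ge(1-\varepsilon')M$ such that
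$$\frac1M\sum_{i\in I}\phi_r(v^\top x_i)\ge\theta-\kappa_r\varepsilon'\quad(r=1,2),\qquad \|v\|^2\Big\|\frac1M\sum_{i\in I}x_ix_i^\top\Big\|_F\le\theta^2F'. \tag{7}$$
The set $V$ of plausible vectors is closed. It is also bounded, because $\theta>\varepsilon'$ forces the matrix in (7) to be nonzero and there are finitely many sets $I$.

The rule returns the point of $\operatorname{conv}V$ nearest to the origin, or zero if $V$ is empty. If $0\notin\operatorname{conv}V$, this point has positive inner product with every plausible vector. We show that a positive multiple of $\bar\mu$ is plausible with probability tending to one, and that $0\notin\operatorname{conv}V$ for every data set.

**Step 1: the true direction is plausible.** Let $v=\theta\bar\mu/\|\bar\mu\|^2$ and $f=v^\top q$. By (2), $\mathbb Ef=\theta$ and $\mathbb Ef^2\le\theta$. Hence $\mathbb E\phi_r(f)\ge\theta$ for $r=1,2$.

Put $\eta=(\varepsilon'-\varepsilon)/2$, and call $q$ *moderate* if $q^\top A^+q\le N/\eta$, where $A^+$ is the pseudoinverse. By Markov's inequality, this fails with probability at most $\eta$. Since $q$ lies in the range of $A$ almost surely, a moderate $q$ satisfies
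$$f^2\le N/\eta,\qquad \|v\|^2\|q\|^2\le FN/\eta .$$
These bounds do not depend on $P$. Chebyshev's inequality therefore gives the following with probability tending to one, uniformly over the class:

- at most $2\eta M$ clean vectors are not moderate;
- $M^{-1}\sum_{q_i\text{ moderate}}\phi_r(v^\top q_i)\ge\theta-2\eta\kappa_r$ for $r=1,2$;
- $\|v\|^2\,\|M^{-1}\sum_{q_i\text{ moderate}}q_iq_i^\top\|_F\le\theta^2F'$.

Deleting the corrupted indices lowers the second quantity by at most $\kappa_r\varepsilon$ and cannot increase the third. Thus (7) holds.

**Step 2: the width bound.** Suppose $0\in\operatorname{conv}V$. By Carathéodory's theorem, $\sum_{j=0}^N\pi_jv_j=0$ for a probability vector $\pi$ and plausible vectors $v_j$ with index sets $I_j$. Write $f_j(i)=v_j^\top x_i$ and $I=\bigcap_jI_j$. Since $|I_j\setminus I|\le N\varepsilon'M$, concavity gives
$$0=\frac1M\sum_{i\in I}\phi_1\Big(\sum_j\pi_jf_j(i)\Big)\ge\sum_j\frac{\pi_j}M\sum_{i\in I}\phi_1(f_j(i))\ge\theta-(N+1)\varepsilon'.$$
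Hence $\theta/\varepsilon'\le N+1$.

**Step 3: the cube-root bound.** Under the same supposition, we show that $\theta/\varepsilon'\le(\theta F')^{2/3}+6$. We may assume $\theta>6\varepsilon'$.

Relabel so that $v_0$ is the longest of the $v_j$. Let $\nu$ give mass $1/M$ to each index of $I_0$. Put $R_j=I_0\setminus I_j$, so that $\nu(R_j)\le\varepsilon'$. On $I_0$ define
$$s=\sum_j\pi_j\mathbf 1_{R_j},\qquad \bar f=\sum_j\pi_jf_j\mathbf 1_{I_j}=-\sum_j\pi_jf_j\mathbf 1_{R_j}.$$
Then $\int s\,d\nu\le\varepsilon'$, and $\bar f=0$ wherever $s=0$.

For $t\ge0$, the AM–GM inequality gives $6t\le5t^{4/5}+t^2$. Hence $\phi_2(t)\le t_+^{4/5}$ for all real $t$. Concavity, (7) and $|I_j\setminus I_0|\le\varepsilon'M$ now give
$$\int\bar f_+^{\,4/5}d\nu\ \ge\ \sum_j\pi_j\int_{I_0\cap I_j}\phi_2(f_j)\,d\nu\ \ge\ \theta-\tfrac{18}5\varepsilon'>0 .$$

Let $w=\bar f_+^{\,1/3}s^{-2/3}$, with $w=0$ where $s=0$. Set
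$$J=\int_{s>0}\bar f_+^{\,4/3}s^{-2/3}d\nu=\int w\bar f\,d\nu=\int w^4s^2\,d\nu .$$
Hölder's inequality gives $\int\bar f_+^{\,4/5}d\nu\le J^{3/5}(\int s\,d\nu)^{2/5}$. Therefore $J>0$ and
$$\big(\theta-\tfrac{18}5\varepsilon'\big)^5\le J^3\varepsilon'^2. \tag{8}$$

To bound $J$ from above, put
$$y_j=\int_{R_j}w(i)\,x_i\,d\nu(i),\qquad k(i,l)=\sum_j\pi_j\mathbf 1_{R_j}(i)\mathbf 1_{R_j}(l).$$
Then $J=-\sum_j\pi_jv_j^\top y_j$. Also $\iint(x_i^\top x_l)^2\,d\nu\,d\nu=\|\int x_ix_i^\top d\nu\|_F^2$. Two applications of Cauchy–Schwarz, together with (7) for $v_0$, yield
$$\begin{aligned}J^2&\le\|v_0\|^2\sum_j\pi_j\|y_j\|^2=\|v_0\|^2\iint w(i)w(l)\,k(i,l)\,x_i^\top x_l\,d\nu\,d\nu\\&\le\theta^2F'\Big(\iint w(i)^2w(l)^2k(i,l)^2\,d\nu\,d\nu\Big)^{1/2}.\end{aligned}$$
The kernel $k$ is symmetric, with $0\le k(i,l)\le s(i)$ and $\int k(i,l)\,d\nu(l)\le\varepsilon's(i)$. Since $2w(i)^2w(l)^2\le w(i)^4+w(l)^4$, the last double integral is at most $\varepsilon'\int w^4s^2d\nu=\varepsilon'J$. Hence
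$$J^3\le\theta^4F'^2\varepsilon'.$$

Insert this into (8), write $r=\theta/\varepsilon'$, and take cube roots. Bernoulli's inequality gives
$$(\theta F')^{2/3}\ge r\Big(1-\frac{18}{5r}\Big)^{5/3}\ge r-6 .$$

Steps 2 and 3 together contradict (6). Thus $0\notin\operatorname{conv}V$, and $\varepsilon$ is tolerable. Finally, (1) gives $\theta^2/b\le h^3\le\theta^2/b+1$, which yields the boxed formula. ∎

## B Proof of Theorem 2

### B.1 The Convex Program

The product of the $m$ largest eigenvalues of $S(t)$ equals $\max_U\det(U^\top S(t)U)$, where $U$ ranges over matrices with $m$ orthonormal columns. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $t$. Its logarithm is convex, so $\Phi$ is convex.

The first term of $\Phi$ is at least $m\log\rho$ and is $m$-Lipschitz in $\ell_\infty$. Comparison with $t=0$ shows that a minimizer exists and satisfies
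$$\sum_it_i\le16\varepsilon Mm\log\big(1+\max_i\|x_i\|^2/\rho\big).$$
Values and subgradients are obtained from an eigendecomposition. The ellipsoid method therefore has the stated running time.

The next lemma shows that, after reweighting, no small subset dominates the remaining vectors in any direction above their $m$-th eigenvalue.

**Lemma 6.** *The weights satisfy $M^{-1}\sum_i(1-w_i)\le20m\varepsilon$. Moreover, let $B$ be any index set with $|B|\le4\varepsilon M$, and put $G=\rho I+M^{-1}\sum_{i\notin B}w_ix_ix_i^\top$. Then*
$$S(t)\preceq11\,G+28\,\lambda_m(G)\,I .$$

*Proof.* Replacing each $t_i$ by $(t_i-1)_+$ raises the first term of $\Phi$ by at most $m$. Near-optimality gives
$$\sum_i\min\{t_i,1\}\le16\varepsilon M(m+1/4).$$
The first claim follows because $1-w_i\le\min\{t_i,1\}$.

Write $S=S(t)=G+S_B$ and $S'=S(t+\mathbf 1_B)=G+S_B/e$. Passing from $t$ to $t+\mathbf 1_B$ raises the penalty by at most $1/4$. Hence
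$$\prod_{j\le m}\lambda_j(S)\le\sqrt e\prod_{j\le m}\lambda_j(S').$$
Let $U$ be the span of $m$ leading eigenvectors of $S'$. The compressions to $U$ satisfy $\det S|_U\le\sqrt e\,\det S'|_U$. Since $S\succeq S'$, every eigenvalue of $S|_U$ relative to $S'|_U$ is at least one, and so each is at most $\sqrt e$.

Thus $G+S_B\preceq\sqrt e\,(G+S_B/e)$ on $U$, which rearranges to $S_B\preceq\sqrt e\,G$ on $U$. It follows that $S'\preceq2G$ on $U$. The Courant–Fischer theorem then gives $\lambda_m(S')\le2\lambda_m(G)$.

Decompose any $v$ as $v_1+v_2$ with $v_1\in U$ and $v_2\perp U$. Using $G\preceq S'$,
$$\begin{aligned}v^\top S'v&\le2v_1^\top Gv_1+v_2^\top S'v_2\le4v^\top Gv+5v_2^\top S'v_2\\&\le4v^\top Gv+10\lambda_m(G)\|v\|^2 .\end{aligned}$$
The second claim follows from $S\preceq eS'$. ∎

### B.2 Trimming the Clean Sample

The following lemma uses standard tools. Its duality argument follows Diakonikolas, Kane, and Pensia (2020), and its Gaussian rounding follows Depersin and Lecué (2022).

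**Lemma 7.** *Let $y_1,\dots,y_M$ be i.i.d. with second-moment matrix $A'$, and put $\Lambda=\|A'\|_{\rm op}+\operatorname{tr}(A')/(\varepsilon M)$. With probability at least $1-2e^{-c\varepsilon M}$, there is an index set $D$ with $|D|\le\varepsilon M$ such that*
$$\Big\|\frac1M\sum_{i\notin D}y_iy_i^\top\Big\|_{\rm op}\le C\Lambda,\qquad\Big\|\frac1M\sum_{i\notin D}y_i-\mathbb Ey_1\Big\|^2\le C\varepsilon\Lambda .$$

*Proof.* We may assume $A'\ne0$. We use the following consequence of symmetrization, contraction and Bousquet's inequality (Boucheron, Lugosi, and Massart 2013, Chapters 11–12). Let $\chi$ be $\ell$-Lipschitz, with $\chi(0)=0$ and $|\chi|\le\beta$. Suppose $M\,\mathbb E\chi(v^\top y_1)^2\le\varsigma^2$ for all unit $v$. Then, with probability at least $1-e^{-\tau}$,
$$\sup_{\|v\|=1}\sum_i\big[\chi(v^\top y_i)-\mathbb E\chi(v^\top y_1)\big]\le C\big(\ell\sqrt{M\operatorname{tr}A'}+\varsigma\sqrt\tau+\beta\tau\big). \tag{9}$$

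Put $k=\varepsilon M$ and $L=C_1\Lambda/\varepsilon$, where $C_1$ is a large universal constant. Then
$$M\|A'\|_{\rm op}\le kL/C_1,\qquad M\operatorname{tr}A'\le k^2L/C_1 .$$
Apply (9) to $\chi(t)=\min\{t^2/L,1\}$, with $\ell=2/\sqrt L$, $\beta=1$ and $\varsigma^2=\tau=k/C_1$. The expectations sum to at most $k/C_1$. For $C_1$ large enough, we obtain
$$W:=\sup_{\|v\|=1}\sum_i\min\{(v^\top y_i)^2/L,\,1\}\le k/16 .$$

Let $Z\succeq0$ have trace one, and let $z\sim\mathcal N(0,Z)$. For every $y$, the event $(z^\top y)^2\ge y^\top Zy$ has probability greater than $1/4$. Hence
$$\sum_i\min\{y_i^\top Zy_i/L,\,1\}\le4\,\mathbb E\max\{1,\|z\|^2\}\,W\le k/2 .$$
So for each $Z$, deleting at most $k/2$ indices leaves $\sum y_i^\top Zy_i\le kL/2$. By the minimax theorem, there is $s\in[0,1]^M$ with
$$\sum_is_i\le k/2,\qquad\Big\|\sum_i(1-s_i)y_iy_i^\top\Big\|_{\rm op}\le kL/2 .$$
Take $D=\{i:s_i\ge1/2\}$. Then $|D|\le k$ and $\|\sum_{i\notin D}y_iy_i^\top\|_{\rm op}\le kL=C_1M\Lambda$.

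For the mean, let $\chi$ clip its argument to $[-\sqrt L,\sqrt L]$. With $\tau=k$, the right side of (9) is at most $Ck\sqrt L$. Dropping the indices in $D$ changes the clipped sum by at most $k\sqrt L$. Since $|t-\chi(t)|\le t^2/\sqrt L$, undoing the clipping costs at most $k\sqrt L$ in the remaining sum and at most $k\sqrt L$ in the expectations. Dividing by $M$ gives the bound $C\varepsilon\sqrt L=C\sqrt{C_1\varepsilon\Lambda}$. ∎

### B.3 Completing the Proof

Rescale so that $\|\bar\mu\|=1$. Then $\rho\le1\le\lambda_1$.

**The good event.** Put $v=\theta\bar\mu$, $f_i=v^\top q_i$ and $\psi(t)=t-t^2/2$. Then $\psi\le1/2$, $\mathbb Ef_i^2\le\theta$ and $\mathbb E\psi(f_i)\ge\theta/2$. Define
$$D_0=\{i:f_i^2>2\theta/\varepsilon\},\qquad Y_i=\psi(f_i)\mathbf 1_{\{i\notin D_0\}} .$$
Each index lies in $D_0$ with probability at most $\varepsilon/2$. Since $2\theta/\varepsilon\ge4$, we have $\psi(f_i)<0$ on $D_0$. It follows that
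$$\mathbb EY_i\ge\theta/2,\qquad|Y_i|\le2\theta/\varepsilon,\qquad\mathbb EY_i^2\le2\theta^2/\varepsilon .$$
By Bernstein's inequality, with probability at least $1-2e^{-c\varepsilon M}$ we have $|D_0|\le\varepsilon M$ and $M^{-1}\sum_iY_i\ge\theta/4$.

Let $\Pi$ project away from $m-1$ leading eigenvectors of $A$. Apply Lemma 7 to the vectors $\Pi q_i$ to obtain $D_1$, and to the vectors $q_i$ to obtain $D_2$. All these events depend only on the clean sample.

Let $B$ be the union of $D_0$, $D_1$, $D_2$ and the corrupted indices, so that $|B|\le4\varepsilon M$. Define $G$ as in Lemma 6. The Courant–Fischer theorem and (3) give
$$\varepsilon\lambda_m(G)\le\varepsilon\rho+C(\varepsilon\lambda_m+T_m/M)\le Cc_0. \tag{10}$$

**Alignment.** Write $\zeta=M^{-1}\sum_{i\notin B}w_if_i^2$, so that $v^\top Gv=\zeta+\rho\theta^2$. Since $\rho\le\lambda_m(G)$, Cauchy–Schwarz and Lemma 6 yield
$$\begin{aligned}\Big|\frac1M\sum_{i\in B}w_iv^\top x_i\Big|&\le\sqrt{4\varepsilon\big(11\zeta+39\theta^2\lambda_m(G)\big)}\\&\le\frac\zeta2+22\varepsilon+13\theta\sqrt{\varepsilon\lambda_m(G)} .\end{aligned}$$
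Let $\alpha_i=1-w_i\mathbf 1_{\{i\notin B\}}\in[0,1]$. By Lemma 6, $M^{-1}\sum_i\alpha_i\le24m\varepsilon$. Since $Y_i\le1/2$,
$$\frac1M\sum_{i\notin B}w_if_i-\frac\zeta2=\frac1M\sum_i(1-\alpha_i)Y_i\ge\frac\theta4-12m\varepsilon .$$
Adding the two contributions cancels $\zeta$. By (3) and (10), for $c_0$ small enough,
$$v^\top\hat u\ge\frac\theta4-34m\varepsilon-13\theta\sqrt{Cc_0}\ge\frac\theta8 .$$
This is the first half of (4).

**Norm.** Put $\Lambda=\lambda_1+T_1/(\varepsilon M)$. Since $D_2\subseteq B$,
$$\hat u-\bar\mu=\Big(\frac1M\sum_{i\notin D_2}q_i-\bar\mu\Big)-\frac1M\sum_{i\notin D_2}\alpha_iq_i+\frac1M\sum_{i\in B}w_ix_i .$$
By Lemma 7, the first term has squared norm at most $C\varepsilon\Lambda$. By Cauchy–Schwarz and Lemma 7, the second has squared norm at most $Cm\varepsilon\Lambda$. By Cauchy–Schwarz and Lemma 6, the third has squared norm at most $4\varepsilon\cdot39\|G\|_{\rm op}\le C\varepsilon\Lambda$. This proves the second half of (4).

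**The class $\mathcal P_N(a,b)$.** Assume (5). By (2), $\lambda_m\le F/\sqrt m$, and $\lambda_{N+1}=0$. Hence $\varepsilon\lambda_m\le c_0$. Also $T_m\le T_1\le c_0M$. It remains to check $m\varepsilon\le c_0\theta$.

- If $N\le h$, then $m\le2N$.
- If $N>h$, then $m\le1+(\varepsilon F/c_0)^2\le1+\theta^2F^2/(4h^2)=1+h/4\le2h$.

In both cases $m\le2\min\{N,h\}$, so (3) holds. We also have $m\le2h\le2F$.

On the event (4), it follows that $\|\hat u\|^2\le CF$ and $\hat u^\top\Sigma\hat u\le CF^2$. Conditional on $\hat u$, Chebyshev's inequality gives
$$\Pr(\hat u^\top g_K\le0\mid\hat u)\le\frac{64\,\hat u^\top\Sigma\hat u}K\le\frac{CF^2}K .$$
Adding the probability that (4) fails completes the proof. ∎

## C Proof of Theorem 3

**Attainability.** Take $m$ as in (5), so that $m\le C(1+\min\{N,\xi^2\})$. Since $T_1\le F\sqrt N$, for large $M$ the bounds (4) give
$$\cos(\hat u,\bar\mu)\ge c\,(1+m\xi)^{-1/2}$$
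with probability tending to one uniformly. The claimed lower bound on $\Gamma^*$ follows from $\xi\le1+\xi\min\{N,\xi^2\}$.

**Impossibility.** If $\xi<96$, the bound $\Gamma^*\le1$ suffices. Otherwise set
$$n=\min\{N,\lfloor(\xi/48)^2\rfloor\}\ge2,\qquad\gamma^2=\frac{16}{n\xi}\le\frac12,\qquad p=\frac\varepsilon{2\theta}.$$
Since $\varepsilon\le\theta/\min\{N,h\}$, we have $n\varepsilon\le\min\{N\varepsilon,\varepsilon^3F^2\}\le\theta$. Hence $np\le1/2$.

In $\mathbb R^n$, take a unit vector $e$ and the unit vertices $\omega_1,\dots,\omega_n$ of a centered regular simplex in $e^\perp$. Define
$$v_j=\gamma e+\sqrt{1-\gamma^2}\,\omega_j,\qquad v_j^*=\frac e{n\gamma}+\frac{n-1}{n\sqrt{1-\gamma^2}}\,\omega_j .$$
The $v_j$ are unit vectors with average $\gamma e$, and $v_i^\top v_j^*=\mathbf 1_{\{i=j\}}$.

Put $y_0=\sum_jv_j^*$ and $y_j=y_0-v_j^*/p$. The law
$$Q^0=(1-np)\delta_{y_0}+p\sum_{j=1}^n\delta_{y_j}$$
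has mean zero. Obtain $P_j^0$ by moving the atom at $y_j$ to $y_j+v_j/p$. Then $P_j^0$ has mean $v_j$, and every point $y$ of its support satisfies $v_j^\top y=1$. Its covariance $\Sigma_j^0$ therefore annihilates $v_j$.

Bounding the covariance by the second moment about $y_0$ gives
$$\Sigma_j^0\preceq\frac2p\Big(v_jv_j^\top+\sum_iv_i^*v_i^{*\top}\Big),\qquad\sum_iv_i^*v_i^{*\top}=\frac{ee^\top}{n\gamma^2}+\frac{n-1}{n(1-\gamma^2)}I_{e^\perp}.$$
Consequently,
$$\|\Sigma_j^0\|_F\le\frac2p\Big(\frac1{n\gamma^2}+3\sqrt n\Big)\le\frac{4\theta}\varepsilon\cdot\frac\xi8=\frac{\theta F}2 .$$

Now let $P_j=(1-\theta)\delta_0+\theta P_j^0$ and $Q=(1-\theta)\delta_0+\theta Q^0$. The law $P_j$ has mean $\theta v_j$ and covariance $\theta(1-\theta)v_jv_j^\top+\theta\Sigma_j^0$. Thus $d_\parallel=a$, and
$$\theta^2(1/d_2-1/a^2)=\|\Sigma_j^0\|_F^2\le h^3/4\le h^3-1 .$$
The last step uses $h^3=\theta^2F^2\ge\xi^2\ge96^2$. By (1), $P_j\in\mathcal P_N(a,b)$.

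Each $P_j$ is within total-variation distance $\theta p=\varepsilon/2$ of $Q$. Lemma 5 gives
$$\Gamma^*(\varepsilon)\le\gamma\le C\big(\xi\min\{N,\xi^2\}\big)^{-1/2}. \qquad\blacksquare$$

## D Proof of Corollary 4

For the upper bound, use the simplex laws of Appendix A.1 with $n=\max\{H,1\}$. They have $d_\parallel=a$, and their nonzero transverse eigenvalues are $n-1$ copies of $n/\theta$. For $j\le H$ we have $\sigma_j\ge\sigma_H\ge H/\theta$, so these laws belong to the class. Lemma 5 gives $\varepsilon^*\le\theta/(n+1)\le\theta/(H+1)$.

For the lower bound, put $\sigma_N=0$ and $m=H+2\le N+1$. The matrices $A$ and $\Sigma$ have the same compression to $\bar\mu^\perp$. Cauchy interlacing and the definition of $H$ give
$$\lambda_m\le\sigma_{H+1}<(H+1)/\theta .$$
With $\varepsilon=c_0\theta/(2(H+1))$, the first two conditions in (3) hold. The third holds uniformly over the class for large $M$, because $T_m\le N(H+1)/\theta$. Theorem 2 shows that this $\varepsilon$ is tolerable. ∎
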